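# Sharp convergence rates of fully-corrective kernel quadrature on prescribed nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel herding selects its nodes from a finite candidate set and gives them convex weights. Its accuracy is therefore limited by the fully-corrective rule, which optimizes the weights of all candidates over the simplex. Tsuji and Tanaka bounded the error of this rule by the square root of the interpolation error, assuming that no weight vanishes, and left the true rate open. We determine the rate, without that assumption, for Sobolev kernels of any order $s>d/2$ and densities of any Hölder order $\alpha\ge0$. In terms of the fill distance $h$, the sharp rate is $h^{\min\{s,\alpha+3\}}$ on the torus and $h^{\min\{s,\alpha+2\}}$ on the cube. No grid or lattice exceeds the order $\alpha+3$, however large $s$ is. The best $n$ nodes chosen independently of the density have error $n^{-\kappa/d+o(1)}$, where $\kappa$ is an explicit minimum of $d+1$ terms. It equals $s$ for $s\le\alpha+d+1$ and $\alpha+d+2$ for large $s$. Random nodes attain this rate for all densities simultaneously, so they can be polynomially better than every lattice. The proofs rest on new sampling inequalities for functions that are only known to be nonpositive at the nodes.

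## 1. Introduction

### 1.1 Kernel quadrature with convex weights

Let $K$ be a positive definite kernel on $\Omega$ with reproducing kernel Hilbert space $\mathcal H_K$. Let $\mu$ be a probability measure with density $p$, and put $\mu_K=\int K(x,\cdot)\,\mu(\mathrm dx)$. For nodes $X=\{x_1,\dots,x_n\}$, the smallest worst-case integration error attainable with convex weights is

$$E(X,p)=\min\Big\{\Big\|\mu_K-\sum_{i=1}^n\omega_iK(x_i,\cdot)\Big\|_K:\ \omega_i\ge0,\ \sum_{i=1}^n\omega_i=1\Big\}.$$

Following Tsuji and Tanaka (2021), we call the minimizer the *fully-corrective* rule. Convex weights make a rule stable and turn it into a probability measure.

Kernel herding (Chen et al., 2010; Bach et al., 2012) and its accelerated variants produce convex weights and are implemented on a finite candidate set $X$. Thus $E(X,p)$ is their limiting accuracy. It is the additive term in the error bounds of Pronzato (2021). The same quantity arises when one design must serve many input distributions.

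Suppose that $\mathcal H_K$ is a Sobolev space of order $s$ in dimension $d$, and let $h_X=\sup_{x\in\Omega}\operatorname{dist}(x,X)$ be the fill distance. With signed weights, the error is $O(h_X^s)$ for every bounded density (Narcowich et al., 2005; Arcangéli et al., 2007). Regular grids then attain the optimal rate $n^{-s/d}$, and so do random nodes (Krieg and Sonnleitner, 2024).

For convex weights, Tsuji and Tanaka (2021, Section 4) obtained $E(X,p)=O(h_X^{s/2-d/4})$ when all optimal weights are strictly positive. They read this as evidence that good interpolation nodes are also good for convex quadrature, and they pointed out the gap to the order $s$.

The other results known to us fall into two groups.

- **Nodes adapted to the target.** These are studied by Hayakawa et al. (2022), Hayakawa (2026) and Neumayer et al. (2026). The last work attains $n^{-s/d}$ with positive weights for every bounded density, using nodes that depend on that density.
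- **Prescribed nodes and a regular target.** Sufficiently dense scattered nodes carry positive rules of order $s$ for the volume measure (Mhaskar et al., 2001; Brandolini et al., 2014). Reweighting extends this to densities in $H^s$ (Ehler et al., 2019).

Neither group gives the rate on prescribed nodes when the density may vanish and is less smooth than the integrands.

### 1.2 Contributions of this study

We study $E_\alpha(X)$, the supremum of $E(X,p)$ over a Hölder ball of densities of order $\alpha$. The nodes are fixed first, and only the weights depend on $p$.

**Section 3.** We find the sharp bound for $E_\alpha(X)$ in terms of $h_X$. The square root disappears, but the order saturates at $\alpha+3$, or at $\alpha+2$ on the cube. The main tool is a one-sided sampling inequality. On a closed manifold, if $f\le0$ on $X$, then $\|f_+\|_{L^1}\le Ch_X^{\min\{s,3\}}\|f\|_{H^s}$.

**Section 4.** We optimize over the nodes. Put

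$$\tau_j=\frac{2s-j}{4},\qquad \beta_j=\frac{d(\alpha+j+2)}{j+(d-j)/\tau_j},\qquad \kappa=\min\{s,\beta_1,\dots,\beta_d\}.\tag{1.1}$$

Our main result, Theorem 9, states that

$$\inf_{\#X=n}E_\alpha(X)=n^{-\kappa/d+o(1)},$$

and that independent random nodes attain this rate. The term $\beta_j$ comes from densities with some mass in thin empty boxes along a plane of codimension $j$. The difficult part is to show that no other configuration is worse.

The contributions are summarized below.

- We determine the convergence exponent of fully-corrective quadrature for all $s$, $\alpha$ and $d$, both in terms of the fill distance and for the best nodes.
- We separate good interpolation nodes from good nodes for convex weights. For $d=10$, $s=11$ and bounded densities, random nodes give $n^{-1.1+o(1)}$, while every grid or lattice has error at least $cn^{-0.3}$.
- We show that a target-independent candidate set needs $k^{s/\kappa+o(1)}$ points to contain rate-optimal $k$-node convex rules for all targets, and that this many suffice.

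## 2. Mathematical background

### 2.1 Problem setting

The domain $\Omega$ is either the cube $Q_0=[0,1]^d$ or a closed connected smooth Riemannian manifold of dimension $d$. We assume $\mathcal H_K=H^s(\Omega)$ with equivalent norms, where $s>d/2$. This covers Matérn kernels on the cube and the distance kernel on the sphere.

For $\alpha>0$, the space $C^\alpha$ consists of functions whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded and Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil$. For $\alpha=0$ it consists of the bounded measurable functions. Let $\mathcal P_\alpha$ be the set of probability densities with $\|p\|_{C^\alpha}\le L$, where $L$ is fixed and sufficiently large in terms of $\Omega$ and $\alpha$. Then

$$E_\alpha(X)=\sup_{p\in\mathcal P_\alpha}E(X,p).$$

Constants $c,C>0$ may depend on $\Omega,K,s,\alpha,L$. Balls $B(x,r)$ are closed, and cubes and boxes are parallel to the axes. We write $|S|$ for Lebesgue measure and $|D^if|$ for the operator norm of the $i$-th derivative.

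We begin with a standard duality. The test function in its proof is the one used by Tsuji and Tanaka (2021).

**Lemma 1.** *Up to constant factors, $E(X,p)$ equals*
$$\sup\Big\{\int_\Omega fp:\ \|f\|_{H^s}\le1,\ f\le0\text{ on }X\Big\}.$$

*Proof.* Let $\nu=\sum\omega_iK(x_i,\cdot)$ be optimal. If $f\le0$ on $X$, then $\int fp\le\langle f,\mu_K-\nu\rangle_K\le\|f\|_KE(X,p)$.

Conversely, take $f=\mu_K-\nu-\langle\mu_K-\nu,\nu\rangle_K\mathbf 1$. Optimality gives $f(x_i)=\langle\mu_K-\nu,K(x_i,\cdot)-\nu\rangle_K\le0$. Moreover, $\int fp=E(X,p)^2$ and $\|f\|_{H^s}\le CE(X,p)$. ∎

On a manifold we localize as follows. Choose finitely many smooth embeddings $\psi_a:Q_0\to\Omega$ and a smooth partition of unity $\chi_a\ge0$ with $\operatorname{supp}\chi_a\subset\psi_a(\operatorname{int}Q_0)$. Let $f_a=(\chi_af)\circ\psi_a$, extended by zero, and let $p_a$ be $p\circ\psi_a$ times the Jacobian. Then

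$$\int_\Omega fp=\sum_a\int_{Q_0}f_ap_a,\qquad \|f_a\|_{H^s(\mathbb R^d)}\le C\|f\|_{H^s},\qquad \|p_a\|_{C^\alpha(Q_0)}\le C.\tag{2.1}$$

### 2.2 Local approximation of Sobolev functions

Put $s_1=(d+5)/2$ and $m=\lceil\max\{s,s_1\}\rceil$. Let $\Pi_m$ be the space of polynomials of degree at most $m$. For $0<\ell\le1$, let $\mathcal G_\ell$ be the set of cubes of the grid $\ell\mathbb Z^d$. The cube $Q^*$ is concentric with $Q$ and has three times its side.

We use two standard consequences of the Sobolev embedding and the Bramble–Hilbert lemma (Dupont and Scott, 1980). Let $f\in H^s(\mathbb R^d)$ and $k\in\{0,2\}$ with $s>k+d/2$. Then there are $P_Q\in\Pi_m$ such that

$$\sum_{Q\in\mathcal G_\ell}a_Q^2\le C\ell^{2s-d}\|f\|_{H^s}^2,\qquad a_Q=\max_{0\le i\le k}\ \ell^i\sup_{Q^*}|D^i(f-P_Q)|.\tag{2.2}$$

For $\sigma>d/2$ and $u\in H^\sigma(\mathbb R^d)$,

$$\sum_{Q\in\mathcal G_\ell}\ell^d\sup_{Q^*}|u|^2\le C_\sigma\big(\|u\|_{L^2}^2+\ell^{2\sigma}\|u\|_{H^\sigma}^2\big).\tag{2.3}$$

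The next lemma smooths a function without enlarging its positivity set. It is proved in Appendix A.

**Lemma 2.** *Let $\|f\|_{H^s(\mathbb R^d)}\le1$ and $0<h\le1$. There is a smooth $g$ supported in $Q_0^*$ with*
$$\{g>0\}\subset\{f>0\},\qquad\|f-g\|_{L^1(Q_0)}\le Ch^s,\qquad\|g\|_{H^\sigma}\le C_\sigma h^{-(\sigma-s)_+}\quad(\sigma\ge0).$$
*Moreover, $\int\sup_{B(x,Rh)}|D^ig|\,\mathrm dx\le C_{i,R}\,h^{-(i-s)_+}$ for each $i\ge 0$ and $R\ge1$.*

### 2.3 Semialgebraic sets

A *semialgebraic family* is the collection of fibers of one semialgebraic set over a space of real parameters. We use the following published results.

**(S1)** Sets defined from polynomial inequalities by Boolean operations and real quantifiers are semialgebraic. Coordinate projections have semialgebraic sections, also in families. The members of a family have a uniformly bounded number of connected components (van den Dries, 1998).

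**(S2)** For a semialgebraic family of subsets of a fixed cube, each of dimension at most $k$, there is $N_0$ with the following property. Every member is the union of the images of at most $N_0$ maps $\Phi:(0,1)^k\to\mathbb R^d$ of class $C^2$ with $|D\Phi|,|D^2\Phi|\le1$ (Yomdin, 1987; Gromov, 1987; Pila and Wilkie, 2006).

**(S3)** A semialgebraic family has finite Vapnik–Chervonenkis dimension (van den Dries, 1998). For a class of finite dimension, $n\ge2$ independent points from a distribution $\pi$ meet every member of $\pi$-measure at least $C(\log n)/n$, with probability at least $1-n^{-2}$. Here $C$ depends only on that dimension (Haussler and Welzl, 1987).

## 3. Convergence rates in terms of the fill distance

### 3.1 Upper bound for arbitrary nodes

**Theorem 3.** *Let $\gamma=3$ on a closed manifold and $\gamma=2$ on the cube. Every finite nonempty $X\subset\Omega$ satisfies*
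$$E_\alpha(X)\le Ch_X^{\min\{s,\alpha+\gamma\}}.$$

We prepare two lemmas and a sampling inequality. In the two lemmas, $p\ge0$ and $\|p\|_{C^\alpha(Q_0)}\le1$.

**Lemma 4.** *There is $\eta\in(0,1)$ with the following property. If a cube $Q\subset Q_0$ of side $\ell$ and $P\in\Pi_m$ satisfy*
$$\sup_QP\le\eta\sup_Q|P|,\tag{3.1}$$
*then $\int_QPp\le C\ell^\alpha\int_QP_+$.*

*Proof.* Let $M=\sup_Qp$, and let $C_1$ be a large constant. The claim is immediate if $M\le C_1\ell^\alpha$, which includes the case $\alpha=0$.

Otherwise, a Taylor polynomial $T$ of $p$ satisfies $|p-T|\le C\ell^\alpha\le CM/C_1$ on $Q$. A product of nonzero polynomials is nonzero, so scaling and compactness give
$$\int_Q|PT|\ge c_1|Q|\sup_Q|P|\sup_Q|T|.$$
For large $C_1$ it follows that $\int_Q|P|p\ge\frac12c_1M|Q|\sup_Q|P|$. With $\eta=c_1/4$ we obtain $\int_QPp=2\int_QP_+p-\int_Q|P|p\le0$. ∎

We say that $f$ satisfies $(F_h)$ if $\{f>0\}\cap Q_0$ contains no ball of radius $h$.

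**Lemma 5.** *Suppose that $\|f\|_{H^s(\mathbb R^d)}\le1$ and that $f$ satisfies $(F_h)$.*

*(i) We have $\int_{Q_0}fp\le Ch^s+Ch^\alpha\int_{Q_0}f_+$.*

*(ii) There are at most countably many disjoint balls $B_i\subset Q_0$ with radii $r_i$, and numbers $t_i>0$, such that $f\ge t_i$ on $B_i$ and*
$$\int_{Q_0}fp\le Ch^s+C\sum_it_ir_i^{\alpha+d}.$$

*Proof.* We may assume that $h$ is small. Divide $Q_0$ into equal cubes $Q$ of side $\ell\in[Rh,2Rh]$, where $R$ is a large constant. Use (2.2) with $k=0$ and put $P=P_Q-a_Q$. Then $P\le f\le P+2a_Q$ on $Q$. By the Cauchy–Schwarz inequality, $\sum_{Q\subset Q_0} a_Q|Q|\le Ch^s$.

Every point of $Q$ is within $(1+\sqrt d)h$ of a point of $Q$ where $P\le0$. Markov's inequality for polynomials gives $\sup_QP\le(C/R)\sup_Q|P|$. Hence (3.1) holds for large $R$, and Lemma 4 proves (i).

For (ii), subdivide each $Q$ dyadically, keeping $P$ fixed. Stop at a cube $Q'$ as soon as one of its children violates (3.1). Every point where $P>0$ lies in a stopping cube, because sufficiently small cubes containing it violate (3.1).

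A stopping cube $Q'$ itself satisfies (3.1), and it has a child $Q''$ with
$$\sup_{Q''}P>\eta\sup_{Q''}|P|\ge c\sup_{Q'}|P|.$$
By Markov's inequality, the interior of $Q'$ contains a ball, of radius $r$ comparable to the side of $Q'$, on which $f\ge P\ge t:=c'\sup_{Q'}|P|$. Lemma 4 gives $\int_{Q'}Pp\le Ctr^{\alpha+d}$. Summing over the stopping cubes proves (ii). ∎

It is classical that a smooth function which is nonpositive at the nodes is at most $O(h^2)$ in the interior; see Still (2001). The next proposition gains one more order in $L^1$.

**Proposition 6.** *Suppose that $\|f\|_{H^s(\mathbb R^d)}\le1$ and that $f$ satisfies $(F_h)$. Then $\int_{Q_0}f_+\le Ch^{\min\{s,2\}}$. If also $\{f>0\}\subset Q_0$, then $\int_{Q_0}f_+\le Ch^{\min\{s,3\}}$.*

*Proof.* We may assume that $h$ is small. It suffices to estimate $\int_{Q_0}g_+$ for the function $g$ of Lemma 2.

*Step 1: quadratic polynomials.* There is $R\ge1+\sqrt d$ with the following property. If $T$ is a polynomial of degree at most two, $T(0)\ge0$, and $\{T>0\}\cap B(0,1)$ contains no ball of radius $1/R$, then
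$$T(0)+|\nabla T(0)|\le R\max_i|\partial_i^2T|.$$
Otherwise, normalized counterexamples with $R\to\infty$ would have a subsequence converging to a nonzero harmonic polynomial with $T(0)\ge0$ and $T\le0$ on $B(0,1)$. This contradicts the maximum principle.

*Step 2: a pointwise bound.* Put $M_i(x)=\sup_{B(x,Rh)}|D^ig|$ and $\lambda=R^2h$. Call $x$ *regular* if $\{g>0\}\cap B(x,Rh)$ contains no ball of radius $h$.

At a regular point, subtract $e=(Rh)^3M_3(x)$ from the quadratic Taylor polynomial of $g$. The result lies below $g$ on $B(x,Rh)$. If $g(x)>2e$, Step 1 and scaling give an index $i$ with
$$\tfrac12g(x)+Rh|\nabla g(x)|\le R^3h^2|\partial_i^2g(x)|.$$
Hence, at every regular point,
$$g_+\le Ch^3M_3+Ch^2\sum_{i=1}^d|\partial_i^2g|\,\mathbf 1_{\{|\partial_ig|\le\lambda|\partial_i^2g|\}}.\tag{3.2}$$

*Step 3: integration along lines.* Every $v\in C_c^\infty(\mathbb R)$ satisfies
$$\int_{\{|v'|\le\lambda|v''|\}}|v''|\le2^{3/2}\lambda\int|v'''|.\tag{3.3}$$
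To see this, let $G(a,b)=ab(a^2+b^2+\theta^2)^{-1/2}$ with $\theta>0$. Then
$$G_a=\frac{b(b^2+\theta^2)}{(a^2+b^2+\theta^2)^{3/2}},\qquad |G_b|\le1.$$
The derivative of $G(v',\lambda v'')$ has integral zero, so $\int G_a(v',\lambda v'')v''\le\lambda\int|v'''|$. The integrand on the left is nonnegative. On the set in (3.3), its limit as $\theta\to0$ is at least $2^{-3/2}|v''|$. Fatou's lemma gives (3.3).

By (3.2), (3.3) and Lemma 2, the integral of $g_+$ over the regular points is at most $Ch^3\int M_3\le Ch^{\min\{s,3\}}$. If $\{f>0\}\subset Q_0$, every point is regular, and the second claim follows.

*Step 4: the boundary.* In general, the nonregular points of $Q_0$ lie within $Rh$ of its boundary. At these points $(F_h)$ gives $g\le RhM_1$. The function $M_1$ is Lipschitz and compactly supported, with $|\nabla M_1|\le M_2$ almost everywhere. Its integral over any hyperplane parallel to a face is therefore at most $\int M_2$. The boundary layer thus contributes at most $Ch^2\int M_2\le Ch^{\min\{s,2\}}$. ∎

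*Proof of Theorem 3.* Let $f$ be as in Lemma 1. On the cube, extend $f$ boundedly to $H^s(\mathbb R^d)$. The extension satisfies $(F_{h_X})$. On a manifold, each $f_a$ in (2.1) satisfies $(F_{Ch_X})$ and $\{f_a>0\}\subset Q_0$. In both cases, Lemma 5(i) and Proposition 6 give
$$\int fp\le Ch_X^s+Ch_X^{\alpha+\min\{s,\gamma\}}.\qquad∎$$

### 3.2 Lower bounds for grids and lattices

A *grid* is a product $X_1\times\dots\times X_d$, with arbitrary spacing. A *lattice node set* is $(\Lambda+z)\cap[0,1)^d$, where $\Lambda\supset\mathbb Z^d$ is a lattice. The *midpoint grid* consists of the centers of $n=N^d$ equal subcubes of $Q_0$.

**Theorem 7.** *Let $\Omega$ be the cube or the torus $\mathbb R^d/\mathbb Z^d$. Every grid or lattice node set with $n$ points satisfies*
$$E_\alpha(X)\ge cn^{-\min\{s,\alpha+3\}/d}.$$
*For the midpoint grid, the bound of Theorem 3 is attained up to a constant on both domains.*

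*Proof.* We first make two observations that hold on every $\Omega$. Let $U=[0,\frac12]^d$, or a small coordinate cube on a general manifold. Fix a smooth density $p_0$ that vanishes on $U$. Our requirement on $L$ is $L\ge1+\|p_0\|_{C^\alpha}$.

Suppose that $f$ and $q\ge0$ vanish outside $U$, that $f\le0$ on $X$, and that $\|f\|_{H^s},\|q\|_{C^\alpha}\le C$. For small $c$, the density $cq+(1-c\int q)p_0$ belongs to $\mathcal P_\alpha$. Lemma 1 gives
$$E_\alpha(X)\ge c\int fq.\tag{3.4}$$

The second observation is the classical bump construction (Novak, 1988). Divide $U$ into at least $2n$ cubes of side $\ell\asymp n^{-1/d}$. Let $q$ be a fixed smooth function that is positive in the interior of $U$ and zero outside. Let $f$ be the sum of bumps of height $\ell^s$ in the cubes without interior nodes. At least half of the cubes qualify, so every $X$ satisfies
$$E_\alpha(X)\ge cn^{-s/d}.\tag{3.5}$$

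Now let $X$ be a grid. One of its factors has at most $n^{1/d}$ points. If instead $X$ is a lattice node set, the dual lattice has covolume $n$. By Minkowski's theorem it contains a nonzero vector of length at most $\sqrt d\,n^{1/d}$. The nodes then lie on parallel hyperplanes with spacing at least $d^{-1/2}n^{-1/d}$, as observed by Marsaglia (1968).

In both cases there is a slab $\{|u|<r\}$ without nodes, where $r=cn^{-1/d}$ and $u$ is the signed distance to a hyperplane through some $x_0\in[\frac18,\frac38]^d$. Let $\chi\ge0$ be a smooth bump of radius $1/10$ centered at $x_0$. Let $\phi\ge0$ be a smooth bump supported in $(-\frac12,\frac12)$ with $\phi(0)>0$. Then
$$f=\chi\,(r^2-u^2),\qquad q=r^\alpha\chi\,\phi(u/r)$$
are admissible in (3.4), and $\int fq\ge cr^{\alpha+3}$. With (3.5), this proves the first claim and sharpness on the torus.

For the midpoint grid on the cube, take $r=1/(2N)$ and center $\chi$ at $(\frac14,\dots,\frac14,0)$. The functions $f=\chi\,(r-x_d)$ and $q=r^\alpha\chi\,\phi(x_d/r)$ give $\int fq\ge cr^{\alpha+2}$. ∎

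**Remark 8.** If all optimal weights are positive, the function constructed in Lemma 1 vanishes on $X$. The classical sampling inequality then gives $E(X,p)\le Ch_X^s$. Thus, under the hypothesis of Tsuji and Tanaka, the square root can simply be removed. Theorem 7 shows that this hypothesis must fail for some densities on fine midpoint grids when $s>\alpha+\gamma$. Without the hypothesis, even the bound $h_X^{s/2-d/4}$ is false for large $s$.

## 4. Optimal node sets for fully-corrective quadrature

### 4.1 The optimal exponent

On a manifold, let $\pi$ be the normalized volume. On the cube, let $\pi$ have density proportional to $\prod_{i=1}^d(x_i(1-x_i))^{\vartheta-1}$, where $\vartheta=d/(4s)$. In neither case does $\pi$ depend on $p$ or $\alpha$.

**Theorem 9.** *Let $s>d/2$ and $\alpha\ge0$, and let $\kappa$ be given by (1.1).*

*(i) Every set $X$ of $n$ points satisfies $E_\alpha(X)\ge cn^{-\kappa/d}$.*

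*(ii) Let $X$ consist of $n\ge2$ independent points with distribution $\pi$. For every $\varepsilon>0$, with probability at least $1-n^{-2}$,*
$$E_\alpha(X)\le C_\varepsilon n^{-\kappa/d+\varepsilon}.$$

**Remark 10.** The exponent $\kappa$ is nondecreasing in $s$. The inequality $\beta_j\ge s$ is equivalent to
$$s+\frac{d-j}{2\tau_j}\le d+2+\frac{d\alpha}{j}.$$
The fraction on the left is always less than $2$, and it is at most $1$ if $s\ge d$. It vanishes if $d=1$, and it is below $1/2$ if $d=2$ and $s\ge3$. Since $s_1\le d+1$ for $d\ge3$, we obtain
$$\kappa=s\qquad\text{whenever } s\le\max\{\alpha+d+1,\ s_1\}.\tag{4.1}$$

Next, $\beta_d=\alpha+d+2$. For $j<d$, we have $\beta_j\ge\beta_d$ exactly when $\tau_j\ge1+d/(\alpha+2)$. It follows that $\kappa=\min\{s,\alpha+d+2\}$ if $\alpha\ge2$ or if $s$ is large. The other terms cannot be omitted in general: for $d=2$, $\alpha=0$ and $s=4$, we have $\kappa=\beta_1=42/11$.

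*Proof of Theorem 9(i).* By (3.5) and (4.1), we may assume $s\ge s_1$, so that $\tau_j>1$ for all $j$. Fix $j\in\{1,\dots,d\}$ and write points of $U$ as $(y,z)\in\mathbb R^{d-j}\times\mathbb R^j$. For a small constant $c_0$, define $r\le\ell$ by
$$r=\ell^{\tau_j},\qquad \ell^{d-j}r^j=c_0/n.$$

Pack the middle half of $U$ with a regular array of boxes, of side $\ell$ in the $y$-directions and $r$ in the $z$-directions. There are at least $2n$ boxes, so at least half have no interior node. Some layer of the array therefore contains at least $c\ell^{-(d-j)}$ such boxes, with centers $(y_i,z_0)$.

Let $0\le\phi\le1$ be smooth, supported in $(-\frac12,\frac12)^d$, and equal to $1$ on $[-\frac14,\frac14]^d$. Let $\chi\ge0$ be a fixed smooth function supported in $U$ and equal to $1$ on a neighborhood of its middle half. Put
$$f=\frac{r^2}{4}\sum_i\phi\Big(\frac{y-y_i}{\ell},\frac{z-z_0}{\ell}\Big)-\chi\,|z-z_0|^2,\qquad q=r^\alpha\sum_i\phi\Big(\frac{2(y-y_i)}{\ell},\frac{2\sqrt d\,(z-z_0)}{r}\Big).$$

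For small $c_0$, we have $\chi=1$ on the supports of all these bumps. Thus $f>0$ only inside the selected boxes, and $f\le0$ on $X$.

The first sum has $H^\sigma$ norm at most $C\ell^{j/2-\sigma}$ for integer $\sigma$, and hence for $\sigma=s$ by interpolation. Since $r^2=\ell^{s-j/2}$, this gives $\|f\|_{H^s}\le C$. Also, $\|q\|_{C^\alpha}\le C$, and $f\ge3r^2/16$ on the support of $q$. By (3.4),
$$E_\alpha(X)\ge cr^{\alpha+j+2}=c'n^{-\beta_j/d}.\qquad∎$$

**Remark 11.** The obstruction also occurs for a single density. Given sets $X_n$ of $n$ points and numbers $\varepsilon_n\downarrow0$, some $p\in\mathcal P_\alpha$ satisfies $E(X_n,p)\ge\varepsilon_nn^{-\kappa/d}$ infinitely often.

Indeed, the constructions work in any subcube of $U$. Perform them in disjoint subcubes $U_i$ for sets $X_{n_i}$, scale the $i$-th function $q$ to have norm $c2^{-i}$, and add these functions. The $i$-th test function sees only $U_i$, so $E(X_{n_i},p)\ge c_in_i^{-\kappa/d}$ with $c_i$ independent of $n_i$. It remains to choose $n_i\to\infty$ with $\varepsilon_{n_i}\le c_i$.

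### 4.2 Geometry of superlevel sets

Random nodes meet every sufficiently large set $\{P>0\}\cap Q$, however thin or curved it is. To use this, we need lower bounds on the volume of the superlevel sets of a smooth function.

The principle is the following. If a superlevel set spreads in $k$ directions at a large scale, then near most of its points it also extends in $k$ directions at a much smaller scale. No nondegeneracy of the Hessian will be needed.

Write $\mathrm{pr}_J$ for the projection onto the coordinates in $J$. Call a set *$(k,\rho)$-wide* if its image under some $\mathrm{pr}_J$ with $\#J=k$ contains a ball of radius $\rho$. For a continuous function $f$, put
$$f^{[r]}(x)=\min_{|z|\le r}\tfrac12\big(f(x+z)+f(x-z)\big).$$
If $f\ge t$ on $B(x,r)$, then $f^{[r]}(x)\ge t$. Conversely, if $f^{[r]}(x)\ge t$, then $f\ge t$ on at least half of that ball.

**Lemma 12.** *There is $C_0=C_0(d,m)$ such that, for every integer $b\ge2$, some $A=A(d,m,b)\ge8$ has the following property.*

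*Let $P\in\Pi_m$, $r>0$ and $1\le k\le d$. There is a set $S\subset Q_0^*$ that meets at most $C_0b^{k-1}$ cubes of $\mathcal G_{1/b}$, such that*
$$W=\big\{y\in B(x,\rho):\ P^{[r]}(y)+\xi\cdot(y-x)\ge P^{[r]}(x)-A\rho^2\big\}$$
*is $(k,\rho/A)$-wide whenever $x\in Q_0^*\setminus S$, $|\xi|\le1$ and $0<\rho\le1/A$. For $P=0$ one can take $S=\emptyset$.*

It is essential that $C_0$ does not depend on $b$ and that the coefficients of $P$ are unrestricted.

*Proof.* Let $S$ be the set of $x\in Q_0^*$ at which the conclusion fails for some $\xi$ and $\rho$. If $P=0$, then $W$ contains a half-ball, so $S=\emptyset$. By (S1), the sets $S$ form one semialgebraic family with parameters $(P,r,A)$. The constants supplied by (S1) and (S2) are therefore independent of these parameters.

*Step 1: all $k$-dimensional projections of $S$ are small.* We show that, for suitable $A$,
$$|\mathrm{pr}_JS|\le b^{-d}\qquad\text{whenever }\#J=k.\tag{4.2}$$
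Suppose that this fails for $J$. Choose a semialgebraic section of $S$ over $\mathrm{pr}_JS$ and parametrize it by (S2). By the area formula, one of the maps $\Phi$ satisfies $\int|\det D(\mathrm{pr}_J\Phi)|\ge b^{-d}/N_0$.

The determinant is bounded by $1$ in absolute value. Hence it is at least $c(b)$ in absolute value at some point whose distance from the boundary of $(0,1)^k$ is at least $c(b)$. Translate this point to the origin. The derivative bounds give $\delta=\delta(d,m,b)\in(0,1)$ such that $\Phi$ maps $D=B(0,\delta)\subset\mathbb R^k$ into $S$ and
$$|\mathrm{pr}_J\Phi(z)-\mathrm{pr}_J\Phi(z')|\ge\delta|z-z'|\qquad(z,z'\in D).$$
By invariance of domain, $\Phi$ maps each ball of radius $\varrho$ in $D$ to a $(k,\delta\varrho)$-wide set. Since $\delta$ does not depend on $A$, we may set $A=8/\delta$.

Let $M=2/\delta$, and let $z_0$ minimize $P^{[r]}(\Phi(z))+M|z|^2$ on $D$. Put $x=\Phi(z_0)$, so that $x\in S$. Fix $|\xi|\le1$ and $0<\rho\le1/A$. For $z\in D$,
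$$P^{[r]}(\Phi(z))+\xi\cdot(\Phi(z)-x)\ge P^{[r]}(x)+v\cdot(z-z_0)-(M+1)|z-z_0|^2,$$
where $v=D\Phi(z_0)^\top\xi-2Mz_0$.

There is a unit vector $e$ such that $D'=B(z_0+\rho e/2,\ \rho/8)$ lies in $D$ and $v\cdot(z-z_0)\ge0$ on $D'$.

- If $|z_0|\le\delta/2$, take $e=v/|v|$, or any $e$ when $v=0$.
- If $|z_0|>\delta/2$, take $e=-z_0/|z_0|$. Then $2M|z_0|\ge2$, so $v\cdot(z-z_0)\ge2\cdot\frac38\rho-\frac58\rho>0$ on $D'$.

Since $|z-z_0|\le\rho$ on $D'$ and $M+1\le A$, we have $\Phi(D')\subset W$. Thus $W$ is $(k,\rho/A)$-wide for all admissible $\xi$ and $\rho$. This contradicts $x\in S$ and proves (4.2).

*Step 2: covering.* We use Vitushkin's argument; see Yomdin and Comte (2004). Shift the grid $\mathcal G_{1/b}$ uniformly at random. In each closed cube that meets $S$, choose a face $F$ of least dimension that meets $S$, allowing the cube itself. The set $S$ misses the relative boundary of $F$. Hence the relative interior of $F$ contains a connected component of $S\cap\operatorname{aff}F$.

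By (S1), each affine plane of the grid contains a bounded number of such faces. Each face belongs to at most $2^d$ cubes. The expected number of grid planes that fix the coordinates in $J$ and meet $S$ is $b^{\#J}|\mathrm{pr}_JS|$, read as at most $1$ for $J=\emptyset$. So, for some shift, $S$ meets at most
$$C\sum_Jb^{\#J}|\mathrm{pr}_JS|$$
cubes. By (4.2), each term with $\#J\ge k$ is at most $3^d$. Each other term is at most $3^db^{k-1}$. Returning to the original grid costs a factor of at most $3^d$. ∎

The next lemma combines widths in different dimensions into a volume bound.

**Lemma 13.** *Let $f$ be continuous with $f^{[r]}(x)\ge t>0$. Let $\rho_1\ge\dots\ge\rho_d>0$ and $R_k=\max\{\rho_k,r\}$. Suppose that*
$$\big\{y'\in B(y,\rho_k):\ f^{[r]}(y')\ge f^{[r]}(y)-t/(2d)\big\}$$
*is $(k,\rho_k/A)$-wide whenever $\rho_k>r$ and $y\in B(x,d\rho_1)$. Then*
$$\big|\{f\ge t/2\}\cap B(x,(d+1)R_1)\big|\ge c(d,A)\,R_1\cdots R_d.$$

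*Proof.* Put $R_{d+1}=r$. We prove the following statement by downward induction on $k=d+1,\dots,1$. If $y\in B(x,(k-1)\rho_1)$ and $f^{[r]}(y)\ge t-(k-1)t/(2d)$, then
$$\big|\{f\ge t/2\}\cap B(y,(d+2-k)R_k)\big|\ge cR_k^{k-1}\prod_{i=k}^dR_i.$$

For $k=d+1$, this is the half-ball property of $f^{[r]}$. If $k\le d$ and $\rho_k\le r$, then $R_k=R_{k+1}$, and the case $k+1$ applies directly.

If $\rho_k>r$, the wide set at $y$ contains at least $c(R_k/R_{k+1})^k$ points whose mutual distances exceed $2(d+1)R_{k+1}$. Apply the case $k+1$ at each of them. The resulting balls are disjoint and lie in $B(y,(d+2-k)R_k)$, so their contributions add up to the stated bound.

The case $k=1$ is the lemma. ∎

### 4.3 Upper bound for random nodes

We say that $f$ satisfies $(N_h)$ if, for every cube $Q\subset\mathbb R^d$ and every $P\in\Pi_m$,
$$\{P>0\}\cap Q\subset\{f>0\}\quad\Longrightarrow\quad|\{P>0\}\cap Q|\le h^d.$$
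Taking $P=1$ shows that every ball in $\{f>0\}$ then has radius less than $\sqrt d\,h$.

**Proposition 14.** *Let $\|f\|_{H^s(\mathbb R^d)}\le1$, $p\ge0$ and $\|p\|_{C^\alpha(Q_0)}\le1$. If $f$ satisfies $(N_h)$ for some $h>0$, then*
$$\int_{Q_0}fp\le C_\varepsilon h^{\kappa-\varepsilon}\qquad(0<\varepsilon<\kappa).$$

The main work is to count the balls in Lemma 5(ii). We iterate polynomial approximation over scales with a large fixed ratio, a device due to Yomdin (1987).

**Lemma 15.** *Let $s\ge s_1$ and $0<h\le1$, and let $f$ be as in Proposition 14. Let $Z\subset[0,1)^d$ be the set of centers of disjoint balls of radius $r$ on which $f\ge t>0$. For every $\varepsilon>0$,*
$$G:=\#Z\cdot t\,r^{\alpha+d}\le C_\varepsilon h^{\kappa-\varepsilon}.$$

*Proof.* Fix an integer $b\ge2$. Write $U\lessapprox V$ if $U\le C_b\,h^{-C/\log b}\,V$, where $C$ is independent of $b$. Since $b$ is arbitrary, it suffices to prove $G\lessapprox h^\kappa$.

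Put $\ell_i=b^{-i}$. Let $I$ be the largest integer with $\ell_I\ge(d+1)\sqrt d\,h$. Since $G\le C$, we may assume that $h$ is so small that $I\ge1$. Then
$$(d+1)r\le\ell_I\lessapprox h,$$
and $C^I\lessapprox1$ for every constant $C$ independent of $b$.

Cubes of side $\ell_i$ in $Q_0$ are said to have level $i$. We take them half-open when assigning points to them. Use (2.2) with $k=2$ at every level. At level zero, choose $P_{Q_0}=0$ and a constant $a_{Q_0}\ge\|f\|_{C^2}$. At the other levels, add $\ell_i^s$ to $a_Q$ so that it is positive. Neither change affects the bound in (2.2) for the cubes in $Q_0$.

*Step 1: labels.* Let $Q$ have level $i<I$. Rescale $Q$ to $Q_0$ and apply Lemma 12 to the rescaled polynomial $P_Q/a_Q$, with radius $r/\ell_i$. Scaling back gives sets $S_1,\dots,S_d\subset Q^*$.

Label a child $Q'$ of $Q$ with the largest $k\in\{0,\dots,d\}$ such that $(Q')^*$ meets none of $S_1,\dots,S_k$. If the label is $k<d$, then $(Q')^*$ meets $S_{k+1}$. Hence, for every $k$, at most $Cb^k$ children have label $k$. All children of $Q_0$ have label $d$.

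Suppose that $Q'$ has label at least $k\ge1$, that $y\in(Q')^*$, and that $r\le\rho\le\ell_i/A$. Then
$$\big\{y'\in B(y,\rho):\ f^{[r]}(y')\ge f^{[r]}(y)-(A+2)a_Q\rho^2/\ell_i^2\big\}\ \text{ is }(k,\rho/A)\text{-wide}.\tag{4.3}$$
To check this, normalize so that $\ell_i=a_Q=1$, and put $u=f-P_Q$. We have $|\nabla u|,|D^2u|\le1$ on $B(y,2\rho)\subset Q^*$. Therefore $|f^{[r]}-P_Q^{[r]}-u|\le r^2/2$ on $B(y,\rho)$, and $u(y')\ge u(y)+\nabla u(y)\cdot(y'-y)-\rho^2/2$ there. Lemma 12 with $\xi=\nabla u(y)$ gives (4.3).

*Step 2: a typical center.* Let $Q_i(x)$ be the cube of level $i$ containing $x$. For $0\le i<I$, let $k_i$ be the label of $Q_{i+1}(x)$. There are at most $(d+1)^I\lessapprox1$ label sequences. After passing to a subset, we may therefore assume that all $x\in Z$ have the same sequence.

Put $\lambda(Q)=\#(Z\cap Q)/\#Z$, and choose $x\in Z$ uniformly at random. For $0\le i\le i'\le I$, inequality (2.2) and the bound on the number of children give
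$$\mathbb E\,\frac{a_{Q_i(x)}^2}{\lambda(Q_i(x))}\le C\ell_i^{2s-d},\qquad \mathbb E\,\frac{\lambda(Q_i(x))}{\lambda(Q_{i'}(x))}\le C^Ib^{k_i+\dots+k_{i'-1}}.$$
By Markov's inequality and a union bound, there is one $x\in Z$ whose cubes $Q_i=Q_i(x)$ satisfy, for all $i\le i'$,
$$a_{Q_i}\le\bar a_i:=C(I+1)\,\ell_i^{s-d/2}\lambda(Q_i)^{1/2},\tag{4.4}$$
$$\lambda(Q_i)\lessapprox\lambda(Q_{i'})\,b^{k_i+\dots+k_{i'-1}}.\tag{4.5}$$
We fix this $x$. Since $s-d/2>2$, the sequence $\bar a_i/\ell_i^2$ is decreasing.

*Step 3: the stopping scale.* We have $\bar a_0\ge a_{Q_0}\ge t$. Let $i_*\ge1$ be the first index with $\bar a_{i_*}\le t/8$, or $i_*=I$ if there is none. Put $\ell=\ell_{i_*}$ and $N=1/\lambda(Q_{i_*})$. From $\bar a_{i_*-1}>t/8$ and (4.5),
$$t\lessapprox\ell^{s-d/2}N^{-1/2},\qquad N\lessapprox\ell^{-d}.$$

Moreover,
$$|\{f\ge t/2\}\cap Q_{i_*}^*|\lessapprox h^d.\tag{4.6}$$
This is trivial if $i_*=I$. Otherwise it follows from $(N_h)$, because within $Q_{i_*}^*$ we have
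$$\{f\ge t/2\}\subset\{P_{Q_{i_*}}-t/8>0\}\subset\{f>0\}.$$

The $\#Z/N$ balls centered in $Q_{i_*}$ lie in the set in (4.6). Hence $\#Z\,r^d\lessapprox Nh^d$, and
$$G\lessapprox h^dr^\alpha\ell^{s-d/2}N^{1/2}.\tag{4.7}$$
In particular, $G\lessapprox h^d\ell^{s-d}$. If $i_*=I$ or $s\le d$, this gives $G\lessapprox h^s$, and we are done.

Assume from now on that $i_*<I$ and $s>d$. Then $t\ge\bar a_{i_*}$, and $\kappa>d$ by Remark 10.

*Step 4: the volume constraint.* For $1\le k\le d$, let $i(k)$ be the last index $i<i_*$ with $k_i\ge k$. It exists because $k_0=d$. Write $\ell_{i(k)}=\ell e^{v_k}$, and put $v_0=0$ and $v_{d+1}=\log(1/\ell)$. Then $v_0\le v_1\le\dots\le v_{d+1}$.

For $i<i_*$ we have $k_i\le\#\{k:i\le i(k)\}$. Applying (4.5) with $i'=i_*$, first for $i=0$ and then for $i=i(k)$, gives
$$N\lessapprox\prod_{k=1}^d\ell_{i(k)}^{-1},\qquad N\lambda(Q_{i(k)})\lessapprox\exp\sum_{k'=1}^k(v_k-v_{k'}).\tag{4.8}$$

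Define $\rho_k=c_1\ell_{i(k)}(t/\bar a_{i(k)})^{1/2}$. The monotonicity of $\bar a_i/\ell_i^2$ gives $\rho_1\ge\dots\ge\rho_d$ and
$$\rho_1\le c_1\ell_{i_*-1}(t/\bar a_{i_*-1})^{1/2}\le3c_1b\ell.$$
Choose $c_1=c_1(b)$ so small that $\rho_1\le\ell/((d+1)A)$ and $(A+2)c_1^2\le1/(2d)$. Then, for all $k$,
$$B\big(x,(d+1)\max\{\rho_1,r\}\big)\subset Q_{i_*}^*\subset Q_{i(k)+1}^*.$$
Thus (4.3) and (4.4) verify the hypothesis of Lemma 13. Together with (4.6), that lemma yields
$$\prod_{k=1}^d\max\{\rho_k,r\}\lessapprox h^d.\tag{4.9}$$

On the other hand, $t\ge\bar a_{i_*}$ and
$$\bar a_{i(k)}/\bar a_{i_*}=e^{(s-d/2)v_k}\big(N\lambda(Q_{i(k)})\big)^{1/2}.$$
So (4.8) gives $\ell e^{-z_k}\lessapprox\rho_k$, where
$$z_k=(\tau_d-1)v_k+\frac14\sum_{k'=1}^k(v_k-v_{k'}),\qquad z_0=0.$$

Write $r=\ell e^{-w}$ with $w\ge0$. Then (4.7)–(4.9) give
$$e^{-\Psi}\lessapprox h^d,\qquad G\lessapprox h^de^{-\Theta},\tag{4.10}$$
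where
$$\Psi=dv_{d+1}+\sum_{k=1}^d\min\{w,z_k\},\qquad \Theta=(s-d+\alpha)v_{d+1}+\alpha w+\frac12\sum_{k=1}^dv_k.$$

*Step 5: comparison of the exponents.* Since $\kappa>d$, the estimate $G\lessapprox h^\kappa$ follows from (4.10) once we show
$$\Theta+\Psi\ge(\kappa/d)\Psi.\tag{4.11}$$

For $0\le j\le d$, let $u_j=v_{d-j+1}-v_{d-j}\ge0$. Put $w_0=0$ and
$$w_j=\min\{w,z_{d-j+1}\}-\min\{w,z_{d-j}\}\qquad(1\le j\le d).$$
For $j\ge1$, the definition of $z_k$ gives $z_{d-j+1}-z_{d-j}=(\tau_j-1)u_j$. Hence $0\le w_j\le(\tau_j-1)u_j$. Telescoping shows that
$$v_{d+1}=\sum_ju_j,\qquad \sum_{k=1}^dv_k=\sum_jju_j,\qquad \sum_{k=1}^d\min\{w,z_k\}=\sum_jjw_j,\qquad w\ge\sum_jw_j.$$

Therefore (4.11) holds if, for each $j$,
$$(s+\alpha+j/2)u_j+(\alpha+j)w_j\ge(\kappa/d)(du_j+jw_j).$$
Both sides are affine in $w_j$, so it is enough to check the two endpoints. At $w_j=0$, the inequality follows from $\kappa\le s$. At $w_j=(\tau_j-1)u_j$, substituting $s=2\tau_j+j/2$ turns it into
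$$\tau_j(\alpha+j+2)\,u_j\ge(\kappa/d)(d-j+j\tau_j)\,u_j,$$
which follows from $\kappa\le\beta_j$. ∎

*Proof of Proposition 14.* The claim is trivial for $h\ge1/2$, so let $h<1/2$.

Suppose first that $s\ge s_1$, and apply Lemma 5(ii). The balls with $t_i<h^s$ are disjoint, so they contribute at most $Ch^s$ in total. Divide the remaining balls into $O(\log(1/h))$ classes $t\le t_i<2t$ with $t\ge h^s$. Put $r_0=ch^s$, where $c$ is so small that $|\nabla f|\,r_0\le h^s/2$ everywhere.

Within one class, divide the balls with $r_i\ge r_0$ into $O(\log(1/h))$ subclasses $r\le r_i<2r$. Each subclass contributes at most $C_\varepsilon h^{\kappa-\varepsilon}$ by Lemma 15.

For the balls with $r_i<r_0$, take a maximal $3r_0$-separated subset $Z$ of $\{f\ge t\}\cap[0,1)^d$. These balls contribute at most
$$Ctr_0^\alpha\,|\{f\ge t\}\cap Q_0|\le C\,\#Z\cdot t\,r_0^{\alpha+d}.$$
Since $f\ge t/2$ on the balls of radius $r_0$ centered in $Z$, Lemma 15 applies again. Decreasing $\varepsilon$ absorbs the logarithms.

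Now let $s<s_1$. The function $g$ of Lemma 2 inherits $(N_h)$, and $\|g\|_{H^{s_1}}\le Ch^{s-s_1}$. By (4.1), the exponent at order $s_1$ is $s_1$. The case already proved gives
$$\int_{Q_0}fp\le Ch^s+C_\varepsilon h^{s-s_1}h^{s_1-\varepsilon}\le C'_\varepsilon h^{s-\varepsilon}.\qquad∎$$

*Proof of Theorem 9(ii).* Let $f$ be as in Lemma 1, and let $p\in\mathcal P_\alpha$.

On a manifold, apply (S3) to the sets $\psi_a(\{P>0\}\cap R)$, where $P\in\Pi_m$ and $R\subset Q_0$ is a box. The resulting event does not depend on $f$ or $p$. On this event, every $f_a$ in (2.1) satisfies $(N_h)$ with $h^d=C(\log n)/n$. Proposition 14 proves the claim.

On the cube, apply (S3) to the sets $\{P>0\}\cap R$, and localize toward the boundary. Choose a smooth nonnegative partition of unity $(\chi_a)_{a\in\mathbb Z}$ on $(0,1)$ with $|\chi_a^{(i)}|\le C_i2^{i|a|}$. We take $\chi_a$ supported inside an interval whose length and distance from $\{0,1\}$ are both comparable to $2^{-|a|}$. Tensor products give functions $\chi_a$ supported in boxes $R_a$, for $a\in\mathbb Z^d$.

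Let $\psi_a:Q_0\to R_a$ be the coordinatewise affine map, and let $f_a=(\chi_af)\circ\psi_a$, extended by zero. Since $\psi_a$ is a contraction with determinant $|R_a|$,
$$\|f_a\|_{H^s(\mathbb R^d)}\le C|R_a|^{-1/2},\qquad\|p\circ\psi_a\|_{C^\alpha(Q_0)}\le C.$$

For measurable $S\subset Q_0$ we have $\pi(\psi_aS)\ge c|R_a|^\vartheta|S|$. On the event in (S3), $f_a$ therefore satisfies $(N_{h_a})$ with $h_a^d=C|R_a|^{-\vartheta}(\log n)/n$. Since $\vartheta\kappa/d\le1/4$, Proposition 14 gives
$$\int_{Q_0}fp\le C_\varepsilon\sum_a|R_a|^{1/2}h_a^{\kappa-\varepsilon}\le C'_\varepsilon\Big(\frac{\log n}{n}\Big)^{(\kappa-\varepsilon)/d}\sum_a|R_a|^{1/4}.$$
The last sum converges, and Lemma 1 completes the proof. ∎

### 4.4 Candidate sets for sparse quadrature rules

On a candidate set $X$, kernel herding with line search has squared error at most $E(X,p)^2+O(1/T)$ after $T$ steps (Pronzato, 2021). No variant with convex weights can go below $E(X,p)$. Theorem 9 thus gives the best limiting accuracy on $n$ target-independent candidates. It also determines how many candidates are needed to contain sparse rules of optimal order.

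**Corollary 16.** *Fix a sufficiently large constant $C_*$. Let $n(k)$ be the least size of a set $X$ such that every $p\in\mathcal P_\alpha$ has a convex rule with at most $k$ nodes from $X$ and error at most $C_*k^{-s/d}$. Then*
$$n(k)=k^{s/\kappa+o(1)}.$$
*On the cube or torus, a grid or lattice node set with this property has at least $ck^{s/\min\{s,\alpha+3\}}$ points.*

*Proof.* The lower bounds follow from Theorems 7 and 9(i). For large $k$, Theorem 9(ii) provides a set of $\lceil k^{s/\kappa+\varepsilon}\rceil$ points that carries, for each $p$, a probability measure $\nu$ with error at most $k^{-s/d}$. It remains to reduce $\nu$ to $k$ nodes. We describe this on the cube. On a manifold, the same reduction applies to $\chi_a\nu$ in each chart.

Partition the cube into cells $Q$ of side $\ell\asymp k^{-1/d}$, with $\ell^{-d}\dim\Pi_m\le k$. Put $\Sigma^2=\sum_Q\nu(Q)^2$. Let $F=\sum_Q\nu(Q)\phi_Q$, where $\phi_Q\ge0$ is a rescaled bump that is supported in $Q^*$ and equals $1$ on $Q$. Then
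$$\Sigma^2\le\int F\,\mathrm d\nu\le C\|F\|_{L^2}+C\ell^s\|F\|_{H^s}\le C\ell^{d/2}\Sigma,$$
so $\Sigma\le C\ell^{d/2}$.

By Carathéodory's theorem, we can replace $\nu|_Q$ by a positive measure on at most $\dim\Pi_m$ of its atoms, without changing the integrals of $\Pi_m$. By (2.2), the integral of any $f\in H^s$ changes by at most
$$2\sum_Q\nu(Q)a_Q\le C\Sigma\,\ell^{s-d/2}\|f\|_{H^s}\le C\ell^s\|f\|_{H^s}.\qquad∎$$

## 5. Conclusion

We determined the convergence exponents of fully-corrective kernel quadrature on prescribed nodes, for Sobolev kernels and Hölder densities. The fill distance guarantees the full order $s$ only up to $\alpha+3$, or $\alpha+2$ on the cube. Beyond that point, the shape of the empty regions matters. Grids and lattices leave empty slabs and saturate. Random nodes leave no large empty region bounded by a polynomial of fixed degree, and they attain the best possible exponent $\kappa$.

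### Future work

- The bounds in Theorem 9 differ by a factor $n^\varepsilon$. We have not determined whether logarithmic factors are necessary for the best nodes.
- Our optimal nodes are random. An explicit construction that enforces $(N_h)$ with $h^{-d-o(1)}$ points would give deterministic candidate sets.
- Corollary 16 uses a quadratic program followed by a reduction step. It does not show that a particular herding algorithm finds such a rule in $k$ iterations.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

Let $f_0$ be the Fourier truncation of $f$ to $\{|\xi|\le1/h\}$. Then
$$\|f-f_0\|_{L^2}\le Ch^s,\qquad\|f_0\|_{H^\sigma}\le C_\sigma h^{-(\sigma-s)_+}.$$
For $Q\in\mathcal G_h$, put $b_Q=\sup_{Q^*}|f-f_0|$. Inequality (2.3) with $\sigma=s$ gives $\sum_Qh^db_Q^2\le Ch^{2s}$.

Let $\phi_Q\ge0$ be a smooth partition of unity at scale $h$ with $\operatorname{supp}\phi_Q\subset Q^*$, and put $u=\sum_Qb_Q\phi_Q$. Then $u\ge|f-f_0|$, so $f_0-u\le f$. Bounded overlap of the supports gives $\|u\|_{H^\sigma}\le C_\sigma h^{s-\sigma}$ for integer $\sigma\ge0$. Interpolation extends this to all $\sigma\ge0$.

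Choose a fixed smooth $\chi\ge0$ that is supported in $Q_0^*$ and equals $1$ on $Q_0$. The function $g=\chi\,(f_0-u)$ has the first three properties.

For the last property, the integrand has bounded support. The Cauchy–Schwarz inequality and (2.3) with $\sigma=d$ give
$$\int\sup_{B(x,Rh)}|D^ig|\,\mathrm dx\le C\big(\|g\|_{H^i}+h^d\|g\|_{H^{i+d}}\big)\le Ch^{-(i-s)_+}.\qquad∎$$
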